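\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CF}{\operatorname{CF}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\Rec}{\operatorname{R}_{\Hcal}}
\newcommand{\Rref}{\operatorname{R}^{\mathrm{ref}}_{\Hcal}}

\title{A power law between hallucination and breadth}
\author{Claude}
\date{Autonomous unpublished manuscript}

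\begin{document}
\maketitle

\begin{abstract}
We ask how much of an unknown language can be generated from a bounded number of random positive examples if, with probability $1-\delta$, the generated set must contain no invalid example at all. We show that every hypothesis class behaves in one of three ways: the optimal recall is $1$, it is $\delta^{\kappa+o(1)}$ for an exponent $\kappa\ge1$, or it is $0$. The first case is classical. We separate the other two by a new combinatorial dimension, which we call the Conflict dimension. When the data come from a known reference measure restricted to the language, we give a formula for the exponent and show that positive recall is equivalent to a strong Erd\H{o}s--Hajnal property. We then construct a class showing that this property does not suffice in general. In contrast to the notions of \citet{lrt}, generation with positive recall is closed under finite unions and is strictly harder than PAC learning. Finally, we show that the exponent is $\lfloor d/2\rfloor$ for halfspaces in dimension $d$, is $d$ for ReLU networks, and is finite for transformers of any fixed size.
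\end{abstract}

\section{Introduction}

A generative model is expected to do two things. Its outputs should be valid, and they should cover a reasonable share of what is valid. A failure of the first kind is called hallucination, and a failure of the second kind is called mode collapse. Since \citet{km} showed that validity alone is achievable in the limit for every countable class, the tension between the two has been a central subject of the theory of generation.

\citet{lrt} brought the methods of learning theory to this area. They asked when a number of examples depending only on the class is enough for valid generation, and answered in terms of the \emph{closure} of the sample, the intersection of all consistent hypotheses. Their Closure dimension records when the closure becomes infinite. It does not record whether the closure is large, and for natural classes it is not. Suppose that the target is a halfplane and the data are spread along a convex curve. The closure is the convex hull of the sample, which contains no unseen point of the curve.

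A generator that never errs must stay inside the closure. However, learning theory ordinarily tolerates a small probability $\delta$ that training fails. In the example above, the generator may attach a thin triangle to a randomly chosen part of the hull. Any one halfplane is unlikely to cut this triangle, while the triangle contains a constant fraction of the data. This suggests a general question. \emph{Which classes can be generated, from a bounded sample, with constant recall and with no hallucination, and how does the recall depend on the confidence?}

\subsection{Main Contributions}

We answer this question for every binary class $\Hcal$ over a countable example space. The generator receives i.i.d.\ examples from an unknown distribution $\Dcal$ supported on an unknown $h\in\Hcal$. With probability $1-\delta$, it must output a set $A\subseteq h$ with $\Dcal(A)\ge\gamma$. We write $\Rec(\delta)$ for the best recall $\gamma$ attainable with a sample size that depends on neither $h$ nor $\Dcal$.

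\begin{itemize}
\item[(1)] We determine the shape of the trade-off, and we introduce the Conflict dimension $\CF(\Hcal)$ to decide whether any recall is possible.

\begin{theorem*}[Informal]
For every class $\Hcal$, either $\Rec\equiv1$, or $\Rec(\delta)=\delta^{\kappa+o(1)}$ as $\delta\to0$ for some $\kappa\in[1,\infty)$, or $\Rec\equiv0$. The last case holds if and only if $\CF(\Hcal)=\infty$.
\end{theorem*}

The same dimension governs the value of feedback. When it is finite, $O(\log(1/\epsilon))$ yes/no questions raise the recall to $1-\epsilon$. When it is infinite, no bounded number of such questions raises it above $0$.

\item[(2)] We consider the setting in which $\Dcal$ is the restriction to $h$ of a known reference measure. Here we identify the exponent exactly, through an isoperimetric inequality, and positive recall turns out to be a Ramsey-type property of the class.

\begin{theorem*}[Informal]
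With a reference measure, positive recall is possible if and only if every sufficiently dense weighted submatrix of $(h(x))_{x,h}$ contains an all-ones rectangle of constant relative size. There is a class with this property whose Conflict dimension is infinite.
\end{theorem*}

The second statement is the most involved result of the paper. It shows that large rectangles cannot replace the high-dimensional configurations that define $\CF(\Hcal)$.

\item[(3)] We revisit two conclusions of \citet{lrt}: that generation is incomparable with prediction, and that it is not closed under unions. Both are reversed once any positive recall is required. Generation then implies PAC learnability, is not implied even by online learnability, and is closed under finite unions.

\item[(4)] We show that standard model classes lie in the middle case.

\begin{theorem*}[Informal]
On $\mathbb{Q}^d$, halfspaces have $\Rec(\delta)=\delta^{\lfloor d/2\rfloor+o(1)}$ and ReLU networks have $\Rec(\delta)=\Theta(\delta^d)$. Every class definable in an o-minimal structure, including every softmax transformer of fixed size and input length, has a finite exponent.
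\end{theorem*}
\end{itemize}

Our results concern sample size only, and we make no claims about running time. Unlike \citet{lrt}, we draw the examples at random.

\subsection{Related Works}

\citet{kmv} and \citet{cp} showed that validity and full breadth are in general incompatible. \citet{kw} showed that a constant density can nevertheless be reached in the limit for every countable class; see also \citet{kw2}. The time needed for their guarantee depends on the target and its enumeration. \citet{hkmv} proved that generation in the limit is not closed under finite unions, and \citet{lrt2} bounded the number of invalid outputs using the Littlestone dimension. \citet{wgs} and \citet{klz} give finite-sample guarantees when a small fraction of the generated mass may be invalid. The latter work uses the reference-measure model of \citet{dds}. It notes that the closure may have little breadth, and leaves hallucination-free samplers for future work.

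Recall close to $1$ with no false positives is the classical problem of learning with one-sided error \citep{nat,kiv}. It is solvable exactly when the intersections of hypotheses have finite VC dimension, which fails already for halfplanes. This is the first case of our trichotomy, and we claim no novelty for it. \citet{hmvz} characterize the variant with membership queries. To our knowledge, the classes beyond the first case had not been classified by the recall they allow.

We use several ideas from elsewhere. The Conflict dimension is modeled on the pseudo-cubes of multiclass and list learning \citep{ds,bcdmy,cp2}. Repeating a weak inference step on the uncovered data follows \citet{klmz}. The strong Erd\H{o}s--Hajnal property was established for semialgebraic relations by \citet{apprs} and for distal structures by \citet{cs}. Inner approximations of sets under a known measure are studied as Mnets and brackets \citep{mr,dgm}, and finite planes are a standard obstruction to such results \citep{ahw}. Our separating class combines coset complexes, which \citet{bcdmy} used to separate the Natarajan and DS dimensions, with gluing in the style of \citet{nr}.

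\section{Preliminaries}

\subsection{Notation}

Let $\Xcal$ be countable and $\Hcal\subseteq\{0,1\}^{\Xcal}$. We identify each hypothesis with its set of positive examples. For a finite sequence $S$, let $\Hcal(S)$ be the set of hypotheses containing $S$, and let $\langle S\rangle_{\Hcal}$ be their intersection. We write $[n]=\{1,\dots,n\}$, and $x_{-i}$ for the sequence $x_{1:n}$ with its $i$-th entry removed. The space $\{0,1\}^{\Xcal}$ carries the product topology, in which $\{A:A\subseteq h\}$ is closed. For a finitely supported distribution $\pi$ on $\Hcal$, the \emph{risk} of $A\subseteq\Xcal$ is
$$\rho_\pi(A):=\pi\{h: A\not\subseteq h\}.$$

\subsection{Broad Generatability}

A pair $(h,\Dcal)$ is \emph{realizable} if $h\in\Hcal$ and $\Dcal$ is a distribution on $\Xcal$ with $\Dcal(h)=1$.

\begin{definition}[Generator]
A \emph{generator} $\Gcal$ with sample size $n$ maps each $S\in\Xcal^n$ to a random subset $\Gcal(S)$ of $\Xcal$. It is a \emph{$(\delta,\gamma)$-generator} for $\Hcal$ if, for every realizable $(h,\Dcal)$ and $S\sim\Dcal^n$,
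$$\Pr\bigl[\Gcal(S)\subseteq h\ \text{ and }\ \Dcal(\Gcal(S))\ge\gamma\bigr]\ge1-\delta.$$
\end{definition}

\begin{definition}[Broad Generatability]
For $\delta\in(0,1)$, let $\Rec(\delta)$ be the supremum of all $\gamma\in[0,1]$ for which $\Hcal$ has a $(\delta,\gamma)$-generator. The class $\Hcal$ is \emph{broadly generatable} if $\Rec(\delta)>0$ for every $\delta\in(0,1)$.
\end{definition}

\begin{remark}
Validity and recall must hold in the same run, so nothing is gained by occasionally outputting all of $\Xcal$. Memorizing the sample does not help either, because $\Dcal$ may be spread over arbitrarily many points.
\end{remark}

It is convenient to combine the two requirements in one number. The \emph{yield} of $\Gcal$ is the infimum, over realizable $(h,\Dcal)$, of
$$\Pr[x\in\Gcal(S)\subseteq h]=\mathbb{E}\bigl[\Dcal(\Gcal(S))\,\mathbf{1}\{\Gcal(S)\subseteq h\}\bigr],$$
where $x\sim\Dcal$ is a fresh example. A $(\delta,\gamma)$-generator has yield at least $(1-\delta)\gamma$. Conversely, a generator with yield at least $c$ is a $(1-c/2,\,c/2)$-generator, since the random variable on the right lies in $[0,1]$.

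\begin{definition}[Reference Measure]
In the \emph{reference-measure setting}, the generator is also given a distribution $\nu$ on $\Xcal$. It must succeed only on pairs $(h,\nu(\cdot\mid h))$ with $h\in\Hcal$ and $\nu(h)>0$. The sample size and the recall may not depend on $\nu$. We write $\Rref(\delta)$ for the optimal recall.
\end{definition}

In this setting the recall is the density of the output within the target. Clearly $\Rec\le\Rref$.

\subsection{Existing Results}

A class is PAC learnable if and only if its VC dimension is finite, and online learnable if and only if its Littlestone dimension is finite. A class of infinite sets is uniformly generatable in the sense of \citet{lrt} if and only if every sufficiently large finite set $S$ with $\Hcal(S)\neq\emptyset$ has infinite closure.

We use two facts about a class of finite VC dimension. Empirical frequencies converge uniformly over the class, at a rate that does not depend on the distribution \citep{vc}. For every distribution and $r\ge2$, some $O(r\log r)$ points of its support meet all members of measure more than $1/r$ \citep{hw}. Passing to the topological closure of a class does not change its VC dimension. We also use a standard form of the minimax theorem.

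\begin{lemma}[Minimax]\label{lem:minimax}
Let $K$ be a nonempty compact metrizable space with closed subsets $(K_q)_{q\in Q}$. Suppose that for every finitely supported distribution $\lambda$ on $Q$, some $\omega\in K$ satisfies $\lambda\{q:\omega\in K_q\}\ge c$. Then some Borel probability measure $P$ on $K$ satisfies $P(K_q)\ge c$ for all $q\in Q$.
\end{lemma}

\begin{proof}
If $Q$ is finite, the points of $K$ have finitely many membership patterns, and this is von Neumann's theorem. In general, each condition $P(K_q)\ge c$ defines a closed subset of the weakly compact space of probability measures on $K$. Any finitely many of these subsets intersect, so all of them do.
\end{proof}

\section{Characterizations of Broad Generatability}

We first decide when positive recall is possible, without and then with a reference measure. We then derive the trichotomy and show that the two settings differ.

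\subsection{The Conflict Dimension}

Suppose that the generator sees all but one entry of a sample and must cover the missing entry. Several completions may be possible, each with its own hypothesis. If the hypothesis of one completion rejects the missing entry of another, no output serves both. Our dimension looks for configurations in which such conflicts abound whichever entry is missing.

A \emph{$d$-cube} is a finitely supported distribution $\lambda$ on pairs $(x_{1:d},h)$ with $h\in\Hcal(x_{1:d})$. A \emph{line in direction $i$} is a nonempty set consisting of all pairs in the support with a given value of $x_{-i}$. A set of pairs is \emph{compatible} if each of its hypotheses contains each of its examples.

\begin{definition}[Conflict dimension]
A $d$-cube $\lambda$ is \emph{conflicted} if $\lambda(I)<\lambda(L)/d$ for every line $L$, in every direction, and every compatible $I\subseteq L$. The \emph{Conflict dimension} $\CF(\Hcal)$ is the supremum of all $d\ge1$ for which a conflicted $d$-cube exists, and is $0$ if there is none.
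\end{definition}

\begin{lemma}[Necessity in Theorem \ref{thm:char}]\label{lem:nec}
If $\Hcal$ has a conflicted $d$-cube, then every generator with sample size $n$ has yield at most $(n+1)/d$.
\end{lemma}

\begin{proof}
Draw $(x_{1:d},h)$ from the cube, and let $\Dcal$ be the law of $x_i$ for a uniform index $i\in[d]$. Produce the sample and the fresh example from independent uniform indices $i_1,\dots,i_n$ and $i$. The probability that $i\in\{i_1,\dots,i_n\}$ is at most $n/d$. Otherwise, condition on the indices and on $x_{-i}$. This fixes the sample and a line $L$, and the output $A$ is independent of which pair in $L$ was drawn. For any fixed $A$, the pairs in $L$ with $x_i\in A\subseteq h$ form a compatible set. Its conditional probability is less than $1/d$.
\end{proof}

For the converse, we first obtain a generator that succeeds with small probability. The idea is to remove lines one at a time, serving a large compatible part of each.

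\begin{lemma}[Sufficiency in Theorem \ref{thm:char}]\label{lem:suff}
If $\Hcal$ has no conflicted $d$-cube, then it has a generator with sample size $d-1$ and yield at least $1/d^2$.
\end{lemma}

\begin{proof}
A \emph{rule} is a family of sets $A_{i,u}\subseteq\Xcal$ indexed by $i\in[d]$ and $u\in\Xcal^{d-1}$. It \emph{serves} a pair $(x_{1:d},h)$ if $x_i\in A_{i,x_{-i}}\subseteq h$ for some $i$. The rules form a compact metrizable space, and those serving a given pair form a closed subset.

Let $\lambda$ be any $d$-cube. It is not conflicted, so it has a line $L$ and a compatible $I\subseteq L$ with $\lambda(I)\ge\lambda(L)/d$. If $L$ has direction $i$ and $x_{-i}=u$, let $A_{i,u}$ be the intersection of the hypotheses in $I$. This serves every pair in $I$. Delete all of $L$, and repeat with $\lambda$ conditioned on the remaining pairs until none remain. No index $(i,u)$ is used twice, and we let the unused sets be empty. The resulting rule serves pairs of total weight at least $1/d$.

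By Lemma \ref{lem:minimax}, some random rule serves each pair with probability at least $1/d$. Given $u\in\Xcal^{d-1}$, the generator draws this rule and a uniform $i\in[d]$, and outputs $A_{i,u}$. For realizable $(h,\Dcal)$ and $x_{1:d}\sim\Dcal^d$, the probability in the definition of the yield equals
$$\frac1d\sum_{i=1}^d\Pr[x_i\in A_{i,x_{-i}}\subseteq h]\ge\frac1{d^2}.\qedhere$$
\end{proof}

Positive examples never reveal a hallucination, so confidence cannot be boosted by validating the output. They do reveal the recall, however, and an intersection of sets is valid as soon as one of them is.

\begin{lemma}[Boosting]\label{lem:boost}
Suppose $\Hcal$ has a $(\delta_0,\gamma_0)$-generator, where $\delta_0\in(0,1)$, and let $0<\gamma<\gamma_0$. For every integer $r\ge1$, $\Hcal$ has a $(2\delta_0^r,\gamma^r)$-generator with sample size $O(r^3\gamma^{-r})$. The implied constant does not depend on $r$.
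\end{lemma}

\begin{proof}
Let $\Gcal$ be the given generator and $n_0$ its sample size. Choose $K=O(r)$ with $r\delta_0^K\le\delta_0^r/2$, and put $\eta=\delta_0^r/(2rK+2)$. By Hoeffding's inequality, $m=O(r)$ examples estimate the mass of a fixed set to within $(\gamma_0-\gamma)/2$, except with probability $\eta$. Call such an estimate \emph{accurate}.

Start with $B=\Xcal$ and perform $r$ rounds. Within a round, discard the examples outside $B$, so that the others are i.i.d.\ from $\Dcal(\cdot\mid B)$. Make $K$ trials. Each trial runs $\Gcal$ on fresh examples to get a set $A$, estimates $\Dcal(A\mid B)$ from $m$ further examples, and accepts $A$ if the estimate is at least $(\gamma_0+\gamma)/2$. At the end of the round, replace $B$ by its intersection with the first accepted set, or stop and output $\emptyset$ if there is none. After $r$ rounds, output $B$.

Call a trial \emph{good} if $A\subseteq h$ and $\Dcal(A\mid B)\ge\gamma_0$. Since $(h,\Dcal(\cdot\mid B))$ is realizable, each trial is good with probability at least $1-\delta_0$, given the past. Hence, except with probability $rK\eta+r\delta_0^K+\delta_0^r$, all estimates are accurate, every round has a good trial, and in some round the first trial is good. In that case every round accepts a set of conditional mass at least $\gamma$, and one of the sets used lies in $h$. The output therefore lies in $h$ and has mass at least $\gamma^r$.

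The procedure needs $N=rK(n_0+m)=O(r^3)$ examples that are not discarded. While the estimates are accurate, each draw is kept with probability at least $\gamma^r$. Stop after $\lceil(2N+8\ln(1/\eta))\gamma^{-r}\rceil$ draws. By the Chernoff bound this adds at most $\eta$ to the failure probability, which is then at most $2\delta_0^r$.
\end{proof}

The three lemmas together give the characterization.

\begin{theorem}[Characterization of Broad Generatability]\label{thm:char}
For every $\Hcal\subseteq\{0,1\}^{\Xcal}$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Hcal$ is broadly generatable.
\item[(ii)] $\Rec(\delta)>0$ for some $\delta\in(0,1)$, that is, some generator has positive yield.
\item[(iii)] $\CF(\Hcal)<\infty$.
\end{itemize}
\end{theorem}

The dimension also decides whether a little feedback gives nearly full recall.

\begin{corollary}[Feedback]
Suppose $d=\CF(\Hcal)+1$ is finite, and let $\epsilon\in(0,1)$. With $O(d^3\epsilon^{-1}\log(2/\epsilon))$ examples and $\lceil2d^2\ln(2/\epsilon)\rceil$ questions of the form ``is $A\subseteq h$?'', one can always output a subset of $h$, with expected recall at least $1-\epsilon$. If $\CF(\Hcal)=\infty$, then no generator that asks a bounded number of yes/no questions, of any kind, has positive yield.
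\end{corollary}

\begin{proof}
Start with $B=\emptyset$. In each round, draw $O(d/\epsilon)$ examples. If at least $d-1$ fall outside $B$, run the generator of Lemma \ref{lem:suff} on the first $d-1$ of these. Ask whether its output lies in $h$, and add it to $B$ if so. Put $u=1-\Dcal(B)$. While $u\ge\epsilon/2$, there are enough examples with probability at least $1/2$, and they are i.i.d.\ from $\Dcal(\cdot\mid\Xcal\setminus B)$. Each round thus multiplies $\mathbb{E}[u\mathbf{1}\{u\ge\epsilon/2\}]$ by at most $1-1/(2d^2)$. After the stated number of rounds, $\mathbb{E}[u]\le\epsilon$.

For the second claim, replace the answers to $q$ questions by coin flips. This reduces the yield by a factor of at most $2^q$, so Lemma \ref{lem:nec} applies.
\end{proof}

\subsection{Generation with a Reference Measure}

A simpler obstruction arises when each hypothesis rejects very little of the data, but any large family of hypotheses has a small intersection.

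\begin{definition}[Expansion exponent]
Let $\mu$ and $\pi$ be finitely supported distributions on $\Xcal$ and $\Hcal$. The pair $(\mu,\pi)$ is \emph{$\epsilon$-dense} if $\mu(h)\ge1-\epsilon$ for every $h$ in the support of $\pi$. It is a \emph{$(k,\epsilon)$-expander} if, in addition,
$$\mu(A)\le\rho_\pi(A)^k+\epsilon\qquad\text{for every }A\subseteq\Xcal.$$
The \emph{Expansion exponent} $\Ex(\Hcal)$ is the supremum of all $k>0$ such that $(k,\epsilon)$-expanders exist for every $\epsilon>0$. It is $0$ if there is no such $k$.
\end{definition}

\begin{lemma}[Necessity in Theorem \ref{thm:ref}]\label{lem:refnec}
For every $\delta\in(0,1)$, we have $\Rec(\delta)\le\Rref(\delta)\le\delta^{\Ex(\Hcal)}$, where $\delta^\infty=0$.
\end{lemma}

\begin{proof}
Let $0<k<\Ex(\Hcal)$, and consider a $(\delta,\gamma)$-generator in the reference-measure setting, with $\gamma>0$ and sample size $n$. Take a $(k,\epsilon)$-expander $(\mu,\pi)$ with $\epsilon<\gamma/2$. Let $\nu=\mu$ and $h\sim\pi$. A successful output $A$ satisfies $A\subseteq h$ and $\mu(A)\ge\gamma-\epsilon$, and the latter implies $\rho_\pi(A)\ge(\gamma-2\epsilon)^{1/k}$. Drawing the sample from $\mu$ instead of $\mu(\cdot\mid h)$ changes probabilities by at most $n\epsilon$, and makes $A$ independent of $h$. Therefore
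$$1-\delta\le n\epsilon+1-(\gamma-2\epsilon)^{1/k}.$$
Letting $\epsilon\to0$ gives $\gamma\le\delta^k$.
\end{proof}

\begin{lemma}\label{lem:vc}
If $\Ex(\Hcal)<\infty$, then $\Hcal$ has finite VC dimension.
\end{lemma}

\begin{proof}
Fix $k>0$ and $\epsilon\in(0,1)$. Let $\mu$ be uniform on a shattered set of size $M$, and let $h\sim\pi$ omit a uniformly random subset of $\lfloor\epsilon M\rfloor$ of its points. If $\mu(A)>\epsilon$, then $\rho_\pi(A)\ge1-(1-\epsilon)^{\lfloor\epsilon M\rfloor}$. So $(\mu,\pi)$ is a $(k,\epsilon)$-expander once $M$ is large enough.
\end{proof}

\begin{lemma}[Sufficiency in Theorem \ref{thm:ref}]\label{lem:refsuff}
For every $k>\Ex(\Hcal)$, there is $c>0$ such that $\Rref(\delta)\ge c\delta^k$ for all $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
Choose $\epsilon_0\in(0,1)$ for which there is no $(k,\epsilon_0)$-expander, and put $\epsilon=\epsilon_0\delta^k$. We claim that every $\epsilon$-dense pair $(\mu,\pi)$ has a set $A$ with $\mu(A)\ge\epsilon$ and $\rho_\pi(A)\le\delta$.

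Starting from $A=\Xcal$, we maintain the inequality $\mu(A)\ge\max\{\rho_\pi(A)^k,\epsilon\}$. Suppose $\rho_\pi(A)>\delta$, so that $\mu(A)>\delta^k$. Let $\mu'$ be $\mu$ conditioned on $A$, and let $\pi'$ be $\pi$ conditioned on $A\not\subseteq h$. This pair is $\epsilon_0$-dense and is not an expander. Hence some $A'$ has $\mu'(A')>\rho_{\pi'}(A')^k+\epsilon_0$, and we may take $A'\subseteq A$. Then $\rho_\pi(A')=\rho_\pi(A)\rho_{\pi'}(A')<\rho_\pi(A)$ and
$$\mu(A')=\mu(A)\mu'(A')\ge\rho_\pi(A')^k+\epsilon.$$
Replace $A$ by $A'$. The risk takes finitely many values, so the process ends. This proves the claim.

We now describe the generator. Put $\eta=\epsilon/8$. Given $S$, choose $\hat h\in\Hcal(S)$ whose $\nu$-mass is within a factor $1+\eta$ of the infimum over $\Hcal(S)$. Choose a finite $W\subseteq\hat h$ with $\nu(W)\ge\nu(\hat h)/2$, and let $\mu=\nu(\cdot\mid W)$. By the claim and Lemma \ref{lem:minimax}, there is a random set $A\subseteq W$ such that always $\mu(A)\ge\epsilon$, and $\Pr[A\subseteq h']\ge1-\delta$ for every $h'\in\Hcal$ with $\mu(h')\ge1-\epsilon$. Output $A$.

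By Lemma \ref{lem:vc} and uniform convergence, a sample of size independent of $\nu$ gives $\nu(\hat h\cap h)\ge(1-\eta)\nu(h)$ with probability at least $1-\delta$. Since $\nu(\hat h)\le(1+\eta)\nu(h)$, we then have $\nu(\hat h\setminus h)\le2\eta\nu(h)$ and $\nu(W)\ge\nu(h)/4$. It follows that $\mu(h)\ge1-\epsilon$. Moreover, $A\subseteq h$ implies $\nu(A\mid h)\ge\epsilon/4$. We have obtained a $(2\delta,\epsilon_0\delta^k/4)$-generator, and it remains to halve $\delta$.
\end{proof}

Say that $\Hcal$ has the \emph{rectangle property} if, for some $\epsilon>0$, every $\epsilon$-dense pair $(\mu,\pi)$ has a set $A$ with $\mu(A)\ge\epsilon$ and $\pi\{h:A\subseteq h\}\ge\epsilon$. This is the strong Erd\H{o}s--Hajnal property of the matrix $(h(x))_{x,h}$, with weights, and required only of dense submatrices.

\begin{theorem}[Characterization with a Reference Measure]\label{thm:ref}
If $\Hcal$ has the rectangle property, then $\Ex(\Hcal)<\infty$ and $\Rref(\delta)=\delta^{\Ex(\Hcal)+o(1)}$ as $\delta\to0$. Otherwise $\Ex(\Hcal)=\infty$ and $\Rref\equiv0$.
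\end{theorem}

\begin{proof}
If the rectangle property holds with $\epsilon$, there is no $(k,\epsilon/2)$-expander once $(1-\epsilon)^k<\epsilon/2$. Conversely, suppose there is no $(k,\epsilon_0)$-expander. Then every $\epsilon_0$-dense pair has a set of mass more than $\epsilon_0$ and risk less than $(1-\epsilon_0)^{1/k}$, which gives the rectangle property. Now apply Lemmas \ref{lem:refnec} and \ref{lem:refsuff}.
\end{proof}

\subsection{The Trichotomy}

A \emph{$k$-grid of side $m$} consists of points $x_a$ for $a\in[m]^k$ and hypotheses $h_{i,b}$ for $i\in[k]$ and $b\in[m]$, such that $x_a\in h_{i,b}$ if and only if $a_i\ne b$. Let $\operatorname{s}(\Hcal)$ be the supremum of the sides of $1$-grids, or $0$ if there are none. It is finite exactly when the intersections of hypotheses have finite VC dimension.

\begin{lemma}\label{lem:grid}
If $\Hcal$ has $k$-grids of arbitrarily large side, then $\Ex(\Hcal)\ge k$.
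\end{lemma}

\begin{proof}
Let $\mu$ and $\pi$ be uniform on the points and the hypotheses of a grid of side $m$. This pair is $(1/m)$-dense. Let $p_i$ be the fraction of $[m]$ occupied by the $i$-th projection of $\{a:x_a\in A\}$. By the AM--GM inequality, $\mu(A)\le\prod_ip_i\le(\frac1k\sum_ip_i)^k=\rho_\pi(A)^k$.
\end{proof}

Define the \emph{exponent} of $\Hcal$, with $\inf\emptyset=\infty$, by
$$\kappa(\Hcal):=\inf\Bigl\{\frac{\ln\gamma}{\ln\delta}:\ \delta,\gamma\in(0,1)\text{ and }\Hcal\text{ has a }(\delta,\gamma)\text{-generator}\Bigr\}.$$

\begin{theorem}[Trichotomy]\label{thm:tri}
Every $\Hcal\subseteq\{0,1\}^{\Xcal}$ satisfies exactly one of the following.
\begin{itemize}
\item[(i)] $\operatorname{s}(\Hcal)<\infty$, and $\Rec(\delta)=1$ for all $\delta\in(0,1)$.
\item[(ii)] $\operatorname{s}(\Hcal)=\infty$ and $d=\CF(\Hcal)+1$ is finite. In this case $1\le\kappa(\Hcal)\le2d^2\ln(2d^2)$, and for every $k>\kappa(\Hcal)$ there is $c>0$ such that
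$$c\,\delta^{k}\le\Rec(\delta)\le\delta^{\kappa(\Hcal)}\qquad\text{for all }\delta\in(0,1).$$
The lower bound is attained with $O(\delta^{-k}\log^3(2/\delta))$ examples.
\item[(iii)] $\CF(\Hcal)=\infty$, and $\Rec(\delta)=0$ for all $\delta\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose $\operatorname{s}(\Hcal)<\infty$, and output the closure $\langle S\rangle_{\Hcal}$, which always lies in $h$. Among $n+1$ examples from $h$, those with $x_i\notin\langle x_{-i}\rangle_{\Hcal}$ are the points of a $1$-grid. By symmetry, the expected recall from $n$ examples is at least $1-\operatorname{s}(\Hcal)/(n+1)$. Markov's inequality gives (i). If $\CF(\Hcal)=\infty$, then Theorem \ref{thm:char} gives (iii).

In the remaining case, Lemmas \ref{lem:grid} and \ref{lem:refnec} give $\kappa(\Hcal)\ge1$. Lemma \ref{lem:suff} gives a $(1-\frac1{2d^2},\frac1{2d^2})$-generator, and hence the upper bound on $\kappa(\Hcal)$. The inequality $\Rec(\delta)\le\delta^{\kappa(\Hcal)}$ holds by definition. For $k>\kappa(\Hcal)$, there is a $(\delta_0,\gamma_0)$-generator with $\gamma_0>\delta_0^k$. Apply Lemma \ref{lem:boost} with $\gamma=\delta_0^k$ and the least $r$ such that $2\delta_0^r\le\delta$. The recall is $\delta_0^{kr}\ge(\delta_0\delta/2)^k$, and the sample size is as stated.
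\end{proof}

\subsection{Rectangles Are Not Enough}

It is natural to expect that expanders are the only obstruction in both settings. We show that they are not.

\begin{theorem}[Rectangle Property $\ne$ Broad Generatability]\label{thm:sep}
There is a countable class $\Hcal$ that has the rectangle property but has $\CF(\Hcal)=\infty$. Thus $\Rref(\delta)\ge c\delta^k$ for some $c,k>0$, while $\Rec\equiv0$.
\end{theorem}

We build conflicts in all directions by repeatedly gluing copies of a finite structure along a set of points. A coloring by cosets ensures that each hypothesis rejects at most one glued point in each step. This is what keeps large rectangles available, however many steps are taken.

\begin{proof}
We build one finite structure for each prime $p$.

\medskip\noindent\textbf{A finite group.}
Take the direct product, over all pairs $i<k$ in $[p]$, of the group of upper unitriangular $3\times3$ matrices over $\F_p$. Define elements $g_1,\dots,g_p$ as follows. In the factor indexed by $i<k$, the component of $g_i$ is $I+E_{12}$, that of $g_k$ is $I+E_{23}$, and all others are $I$. Each $g_i$ has order $p$. Let $\Gamma$ be the group they generate, and let $P_i$ be the subgroup generated by $\{g_k:k\ne i\}$. We claim that
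\begin{equation}\label{eq:cosets}
\text{for }i\in[p]\text{ and }a\in\F_p\setminus\{0\},\text{ the cosets }g_i^aP_i\text{ are pairwise disjoint, and }g_i^aP_i\ne P_i.
\end{equation}
Indeed, in the factor $i<k$, the elements of $g_i^aP_i$ have the form $I+aE_{12}+sE_{23}+asE_{13}$, and those of $g_k^bP_k$ have the form $I+s'E_{12}+bE_{23}$. Each coset thus determines its exponent, and a common element of the two would force $ab=0$.

\medskip\noindent\textbf{The construction.}
A \emph{stage} consists of finitely many points and finitely many \emph{facets}. Each point has a color $(i,gP_i)$. Each facet $f$ has a label $g(f)\in\Gamma$, has \emph{own points} $o_1(f),\dots,o_p(f)$, and has a set of \emph{filled} directions in $[p]$. For each filled direction $i$, it has \emph{forbidden points} $y_{i,a}(f)$, one for each $a\in\F_p\setminus\{0\}$. We maintain two invariants.
\begin{itemize}
\item[(I1)] The color of $o_i(f)$ is $(i,g(f)P_i)$, and the color of $y_{i,a}(f)$ is $(i,g(f)g_i^aP_i)$.
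\item[(I2)] For each $i$, the facets in which $i$ is filled are partitioned into \emph{bundles} of size $p$. The members of a bundle have the same own points in all directions other than $i$. The points $y_{i,a}(f)$ are the $i$-th own points of the other members of the bundle of $f$.
\end{itemize}
The first stage has one facet, with label $1$, its $p$ own points, and no filled direction.

A \emph{step} is specified by a direction $i$, an element $g\in\Gamma$, and a set $F$ of facets. We require that the facets in $F$ have labels in $g\langle g_i\rangle$, have direction $i$ unfilled, and have distinct $i$-th own points. Let $Y$ be the set of points whose color is $(k,gP_k)$ for some $k\neq i$, and let $t=gg_ig^{-1}$. Make $p$ copies of the stage, indexed by $c\in\F_p$. In copy $c$, multiply all labels and cosets on the left by $t^c$. This fixes the colors of the points in $Y$, and we identify the $p$ copies of each such point. Finally, for each $f\in F$, fill direction $i$ in its copies $f^c$ by setting
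$$y_{i,a}(f^c)=o_i(f^{c+a}).$$
For $f\in F$ we have $t^ag(f)=g(f)g_i^a$, so (I1) is preserved. All own points of $f$ except the $i$-th lie in $Y$. Hence its copies form a bundle, and (I2) is preserved.

A \emph{phase} chooses $i$ and a coset $g\langle g_i\rangle$ so as to maximize the number of facets with label in this coset and direction $i$ unfilled. For each of these facets in turn, it performs a step with this $i$ and $g$, where $F$ is the set of current copies of that facet. These steps are allowed. Multiplication by $t$ preserves the coset, and no $i$-th own point is ever in $Y$ during the phase, so different copies of a facet have different $i$-th own points. A phase multiplies the fraction of unfilled (facet, direction) pairs by at most $1-1/(p|\Gamma|)$. We run phases until this fraction is at most $1/p$.

Let $\Xcal_p$ be the final set of points, and let $\Xcal$ be the disjoint union of the $\Xcal_p$ over all primes. For each final facet $f$, let $h_f$ be $\Xcal$ with the forbidden points of $f$ removed. Let $\Hcal$ consist of all the $h_f$. By (I1) and \eqref{eq:cosets}, $h_f$ contains the own points of $f$.

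\medskip\noindent\textbf{No generator has positive yield.}
Fix a generator with sample size $n$ and a prime $p$. Choose a final facet $f$ of the $p$-th structure uniformly, and let $\Dcal$ be uniform on its own points. Produce the sample and the fresh example from independent uniform directions $i_1,\dots,i_n$ and $i$. Except with probability $(n+1)/p$, the direction $i$ is filled in $f$ and is not among $i_1,\dots,i_n$. Condition on such directions and on the bundle of $f$ in direction $i$. All $p$ members of the bundle give the same sample. By (I2), for any output $A$, at most one member satisfies $o_i(f)\in A\subseteq h_f$. The yield is therefore at most $(n+2)/p$. As $p$ is arbitrary, Theorem \ref{thm:char} gives $\CF(\Hcal)=\infty$.

\medskip\noindent\textbf{Coordinates.}
Fix $p$, and let $J$ be the total number of steps. A final facet $f$ is identified with its sequence of copy indices $(f[1],\dots,f[J])\in\F_p^J$. Every final point $x$ has one ancestor at each earlier stage. Put $x[j]=*$ if its ancestor was in $Y$ at step $j$, and otherwise let $x[j]$ be its copy index at that step. A forbidden point of $f$ is \emph{born} at the step in which its direction was filled in the ancestor of $f$. We need three properties.
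\begin{itemize}
\item[(P1)] Every forbidden point $y$ of $f$ born before step $j$ has $y[j]\in\{f[j],*\}$. At most one of them has $y[j]=*$.
\item[(P2)] If $f$ has forbidden points born at step $b$, then their values $y[b]$ run through $\F_p\setminus\{f[b]\}$, once each.
\item[(P3)] If $y$ is a forbidden point born at step $b$ for both $f$ and $f'$, then $f[j]=f'[j]$ for all $j<b$.
\end{itemize}
The first part of (P1), and (P2), follow from the definition of a step. For the second part of (P1), let $\bar f$ be the ancestor of $f$ just before step $j$, and let $g$ be the group element of that step. By (I1), $y_{k,a}(\bar f)\in Y$ implies $g(\bar f)^{-1}g\in g_k^aP_k$. By \eqref{eq:cosets}, this holds for at most one pair $(k,a)$. For (P3), consider the stage just before step $b$. The ancestors of $f$ and $f'$ both lie in $F$, and both have the ancestor of $y$ as their $i$-th own point. So they are equal.

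\medskip\noindent\textbf{The rectangle property.}
Let $\mu$ be a finitely supported distribution on $\Xcal$. We construct a random set $A$ such that
\begin{equation}\label{eq:rect}
\mathbb{E}\bigl[\mu(A)\mathbf{1}\{A\subseteq h\}\bigr]\ge2^{-11}\qquad\text{for every }h\in\Hcal\text{ with }\mu(h)\ge7/8.
\end{equation}
Averaging \eqref{eq:rect} over $h\sim\pi$ then gives the rectangle property with $\epsilon=2^{-11}$. If some point has mass more than $1/8$, it lies in every such $h$, and we let $A$ consist of that point. So assume that all points have mass at most $1/8$.

In each $\Xcal_p$, choose $z[J],z[J-1],\dots,z[1]\in\F_p$ in this order. Among the points with $x[j']\in\{z[j'],*\}$ for all $j'>j$, let $z[j]$ be a value of $x[j]$, other than $*$, that carries the most mass. The \emph{level} of a point or facet is the largest $j$ at which its coordinate lies outside $\{z[j],*\}$, or $0$ if there is none. We use four families of \emph{blocks}:
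\begin{itemize}
\item[(a)] the singletons;
\item[(b)] for $j\in[J]$ and $c\in\F_p\setminus\{z[j]\}$, the set $T_{j,c}$ of points of level $j$ with $x[j]=c$;
\item[(c)] for each facet $f$, the set $U_f$ of its forbidden points born at a step greater than the level of $f$;
\item[(d)] for $j\in[J]$ and $u\in\F_p^{j-1}$, the set $W_{j,u}$ of points of level $j$ that are forbidden, and born at step $j$, for one of the facets $(u,c,z[j+1],\dots,z[J])$ with $c\in\F_p$.
\end{itemize}
The blocks within each family are disjoint. This is clear for (a) and (b), and follows from (P3) for (d). For (c), let $y\in U_f$ be born at step $b$. Then $f[j]=z[j]$ for all $j\ge b$, so $y$ has level $b$ by (P1) and (P2). Thus $y$ determines $b$, and by (P3) it determines $f$. Consequently, every point lies in at most four blocks. Also $\mu(T_{j,c})\le1/2$, by the choice of $z[j]$.

Now let $f$ be a facet of level $\ell$ with $\mu(h_f)\ge7/8$. Its forbidden points born after step $\ell$ form $U_f$. If $\ell=0$, these are all of them. Otherwise, let $u=(f[1],\dots,f[\ell-1])$. By (P1) and (P2), all but at most one of the points born at step $\ell$ have level $\ell$, and so lie in $W_{\ell,u}$. By (P1), all but at most one of the points born before step $\ell$ lie in $T_{\ell,f[\ell]}$. Using singletons for the exceptions, we cover the forbidden points of $f$ by at most five blocks.

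If $W_{\ell,u}$ is nonempty, the facets defining it form a bundle containing $f$. It therefore contains at most one point that $f$ does not forbid. So the union of the five blocks lies in the union of $T_{\ell,f[\ell]}$, the complement of $h_f$, and one further point. Its mass is at most $1/2+1/8+1/8=3/4$.

Mark each block independently with probability $1/2$, and let $A$ be the set of points lying in no marked block. With probability at least $2^{-5}$, all the blocks chosen for $f$ are marked, and then $A\subseteq h_f$. Given this event, each point outside these blocks lies in $A$ with probability at least $2^{-4}$. Such points have total mass at least $1/4$. This proves \eqref{eq:rect}.
\end{proof}

\section{Broad Generation is Harder than Prediction}

\citet{lrt} found that uniform generatability and predictability say nothing about each other, and that adding one hypothesis can destroy uniform generatability. Broad generation behaves differently in both respects.

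\begin{theorem}[Broad Generation v.\ Prediction]\label{thm:pred}
\leavevmode
\begin{itemize}
\item[(i)] Every broadly generatable class is PAC learnable.
\item[(ii)] A finite union of broadly generatable classes is broadly generatable.
\item[(iii)] Some countable class is online learnable and uniformly generatable, but has $\Rec\equiv\Rref\equiv0$.
\item[(iv)] Some countable class is broadly generatable, but is neither online learnable nor uniformly generatable.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{lem:refnec} and \ref{lem:vc}. For (ii), take a generator of positive yield for each class and run one of them chosen at random. The result has positive yield for the union, and Theorem \ref{thm:char} applies.

For (iii), let $\Xcal$ be the disjoint union of $\mathbb{N}$ and the planes $\F_p^2$ over all primes $p$. Let $\Hcal$ consist of the complements in $\Xcal$ of the non-vertical lines of these planes. Two negative examples determine the target. A learner that predicts $0$ only when this is forced thus makes at most two mistakes. Every hypothesis contains $\mathbb{N}$, so the class is uniformly generatable.

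Let $\mu$ be uniform on $\F_p^2$, and let $\pi$ remove a uniformly random non-vertical line of this plane. The pair is $(1/p)$-dense. The number of points of a set $A$ on the line is a sum of $p$ pairwise independent indicators, one for each column, and has mean $p\mu(A)$. By Chebyshev's inequality, $\rho_\pi(A)\ge1-1/(p\mu(A))$. For any $k$ and $\epsilon$, the pair is therefore a $(k,\epsilon)$-expander when $p$ is large. Lemma \ref{lem:refnec} now gives (iii).

For (iv), let $\Xcal=\mathbb{N}$, and take all thresholds $\{x:x\ge a\}$ together with all complements of singletons. The thresholds fall under Theorem \ref{thm:tri}(i). For the complements of singletons, a uniformly random subset of $\mathbb{N}$ has yield $1/4$. The union is broadly generatable by (ii). The thresholds give it infinite Littlestone dimension, and every finite set is its own closure.
\end{proof}

\section{Application to Neural Networks}

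We now compute exponents of familiar classes. Our tool is the following lemma, which turns geometric decompositions into generators.

\begin{lemma}\label{lem:cells}
Let $\Acal\subseteq\{0,1\}^{\Xcal}$ have finite VC dimension, and let $\delta,\gamma>0$. Suppose that for every nonempty finite sequence $S$ and every finitely supported $\pi$ on $\Hcal(S)$, some $A\in\Acal$ contains at least a $\gamma$ fraction of the entries of $S$ and has $\rho_\pi(A)\le\delta$. Then $\Hcal$ has a $(2\delta,\gamma/2)$-generator.
\end{lemma}

\begin{proof}
Let $K_S$ be the compact set of members of the topological closure $\overline{\Acal}$ that contain at least a $\gamma$ fraction of $S$. By Lemma \ref{lem:minimax}, some random $A\in K_S$ satisfies $\Pr[A\subseteq h]\ge1-\delta$ for every $h\in\Hcal(S)$. Output $A$. For a large enough sample size, uniform convergence over $\overline{\Acal}$ shows that, with probability at least $1-\delta$, every member of $K_S$ has mass at least $\gamma/2$.
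\end{proof}

We use three known facts, in which $d$ is fixed.
\begin{itemize}
\item[(F1)] A bounded polyhedron in $\mathbb{R}^d$ defined by $m$ inequalities is a union of $O(m^{\lfloor d/2\rfloor})$ simplices. This follows from the upper bound theorem and the bottom-vertex triangulation \citep[Chapters 5 and 6]{mat}.
\item[(F2)] For a finite weighted set of hyperplanes and $r>1$, $\mathbb{R}^d$ can be covered by $O(r^d)$ full-dimensional polyhedra, each defined by at most $d+1$ inequalities, such that the hyperplanes meeting the interior of any one of them carry at most a $1/r$ fraction of the weight \citep{cf,mat2}.
\item[(F3)] Let $(\Phi_\theta)$ be a family of subsets of $\mathbb{R}^d$ definable in an o-minimal expansion of the real field. There are constants $C,e$ and a definable family $\Acal$ with the following property. For every finite parameter set $\Theta$ and $1<r<|\Theta|$, at most $Cr^e$ members of $\Acal$ cover $\mathbb{R}^d$, and each of them meets both $\Phi_\theta$ and its complement for at most $|\Theta|/r$ values $\theta\in\Theta$. This is the distal cutting lemma of \citet{cgs}. Like every definable family in such a structure, $\Acal$ has finite VC dimension.
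\end{itemize}

\begin{theorem}[Exponents of Neural Networks]\label{thm:nn}
Let $\Xcal=\mathbb{Q}^d$, and allow all parameters to be real.
\begin{itemize}
\item[(i)] If $d\ge2$ and $\Hcal$ is the class of closed halfspaces, then $\kappa(\Hcal)=\Ex(\Hcal)=\lfloor d/2\rfloor$.
\item[(ii)] Let $\Hcal$ consist of the sets $\{x:f_\theta(x)>0\}$, where $f_\theta$ ranges over a fixed fully connected ReLU architecture with biases and at least two units in its first hidden layer. Then there is $c>0$ such that $c\,\delta^d\le\Rec(\delta)\le\delta^d$ for all $\delta\in(0,1)$.
\item[(iii)] If $\Hcal=\{\Phi_\theta\cap\mathbb{Q}^d\}$ for a family as in (F3), then $\kappa(\Hcal)<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $S$ and $\pi$ are as in Lemma \ref{lem:cells}, $r\ge2$, and sets are intersected with $\mathbb{Q}^d$ when they are output.

(i) The sets $\{h:v\notin h\}$, for $v\in\mathbb{R}^d$, form a class of finite VC dimension. So there are $O(r\log r)$ halfspaces in the support of $\pi$ such that each point $v$ in their intersection has $\pi\{h:v\notin h\}\le1/r$. Intersect them with a box containing $S$, and apply (F1). One of the simplices contains an $\Omega((r\log r)^{-\lfloor d/2\rfloor})$ fraction of $S$. A halfspace contains a simplex if it contains its vertices, so the risk is at most $(d+1)/r$. Applying Lemma \ref{lem:cells} and letting $r\to\infty$ gives $\kappa(\Hcal)\le\lfloor d/2\rfloor$.

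Conversely, let $k=\lfloor d/2\rfloor$. For $a\in[m]^k$, let $x_a=(a_1,a_1^2,\dots,a_k,a_k^2)$, followed by a zero if $d$ is odd. The halfspace $\{v:v_{2i}-2bv_{2i-1}+b^2\ge1\}$ contains $x_a$ exactly when $a_i\ne b$. By Lemmas \ref{lem:grid} and \ref{lem:refnec}, $k\le\Ex(\Hcal)\le\kappa(\Hcal)$.

(ii) Suppose there are $N$ hidden units. For each activation pattern, the input of every unit and the output of the network are affine in $x$. Membership in $h$ is thus determined by the position of $x$ relative to at most $s=(N+1)2^N$ hyperplanes. Weight each hyperplane by the probability that it occurs for $h\sim\pi$, and apply (F2). Split each polyhedron into its at most $2^{d+1}$ relatively open faces. These faces belong to a fixed class of finite VC dimension, and one of them, say $A$, contains an $\Omega(r^{-d})$ fraction of $S$.

A hyperplane that avoids the interior of the polyhedron either contains $A$ or has $A$ strictly on one side. Hence, with probability at least $1-s/r$, membership in $h$ is constant on $A$. Since $A$ contains a point of $S$, it then lies in $h$. Lemma \ref{lem:cells} with $r=2s/\delta$ gives the lower bound. For the upper bound, the architecture can compute $|x_i-b|$ for every $i$ and $b$. So $[m]^d$ is the point set of a $d$-grid, and Lemmas \ref{lem:grid} and \ref{lem:refnec} apply.

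(iii) Add a dummy coordinate to $\theta$, so that parameters can be repeated. Let $M$ exceed both $r$ and the size of the support of $\pi$. Represent each $h$ in the support by $\lceil M\pi(h)\rceil$ parameters, at most $2M$ in total, and apply (F3). One of the sets contains at least a $1/(Cr^e)$ fraction of $S$. It meets every $h\in\Hcal(S)$, so its risk is at most $2/r$. Lemma \ref{lem:cells} with $r=8$ gives $\Rec(1/2)>0$, and hence $\kappa(\Hcal)<\infty$.
\end{proof}

\begin{remark}
By \citet{wil}, part (iii) covers every fixed architecture built from arithmetic, square roots, comparisons and the exponential function. This includes softmax transformers at a fixed input length. \citet{kra} use o-minimality to obtain PAC learnability for such models. Part (ii) also has a negative side. The size of a ReLU network affects only the constant $c$, but no sample size removes the exponential dependence on the input dimension.
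\end{remark}

\section{Discussion and Future Directions}

We have classified hypothesis classes by the recall they allow when hallucination must be avoided entirely with high probability. Between the classes for which the closure already has full recall and those for which nothing can be done lies a single power-law regime, and it contains the standard neural network classes. We close with three directions.

\medskip\noindent\textbf{The Possible Exponents.} Theorem \ref{thm:tri} excludes exponents in $(0,1)$, and Theorem \ref{thm:nn} realizes every positive integer. Theorem \ref{thm:sep} separates $\kappa(\Hcal)$ from $\Ex(\Hcal)$ only by making the former infinite.

\begin{question}
Can $\kappa(\Hcal)$ be finite without being an integer? Does $\kappa(\Hcal)<\infty$ imply $\kappa(\Hcal)=\Ex(\Hcal)$?
\end{question}

\noindent\textbf{Sample Size.} Our boosting procedure discards most of its examples, and its sample size is roughly the inverse of the recall.

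\begin{question}
Can every broadly generatable class be generated with recall $\delta^{O(1)}$ from $\tilde O(1/\delta)$ examples?
\end{question}

\noindent\textbf{Adversarial Streams.} In the game of \citet{lrt}, one can measure recall by the fraction of examples that the generator covers before they are revealed. Lemma \ref{lem:suff} relies on the symmetry of a random sample and does not apply there.

\begin{question}
Which classes allow constant recall on every stream, with no hallucination in any round, with high probability?
\end{question}

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(1987)]{ahw}
N.~Alon, D.~Haussler, and E.~Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik--Chervonenkis dimension. In \emph{SoCG}, 1987.

\bibitem[Alon et~al.(2005)]{apprs}
N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c, and M.~Sharir. Crossing patterns of semi-algebraic sets. \emph{J. Combin. Theory Ser. A}, 111, 2005.

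\bibitem[Brukhim et~al.(2022)]{bcdmy}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.

\bibitem[Charikar and Pabbaraju(2023)]{cp2}
M.~Charikar and C.~Pabbaraju. A characterization of list learnability. In \emph{STOC}, 2023.

\bibitem[Charikar and Pabbaraju(2025)]{cp}
M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. In \emph{COLT}, 2025.

\bibitem[Chazelle and Friedman(1990)]{cf}
B.~Chazelle and J.~Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 10, 1990.

\bibitem[Chernikov et~al.(2020)]{cgs}
A.~Chernikov, D.~Galvin, and S.~Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. \emph{Selecta Math.}, 26, 2020.

\bibitem[Chernikov and Starchenko(2018)]{cs}
A.~Chernikov and S.~Starchenko. Regularity lemma for distal structures. \emph{J. Eur. Math. Soc.}, 20, 2018.

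\bibitem[Daniely and Shalev-Shwartz(2014)]{ds}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem[De et~al.(2015)]{dds}
A.~De, I.~Diakonikolas, and R.~Servedio. Learning from satisfying assignments. In \emph{SODA}, 2015.

\bibitem[Dutta et~al.(2022)]{dgm}
K.~Dutta, A.~Ghosh, and S.~Moran. Uniform brackets, containers, and combinatorial Macbeath regions. In \emph{ITCS}, 2022.

\bibitem[Hanneke et~al.(2025)]{hkmv}
S.~Hanneke, A.~Karbasi, A.~Mehrotra, and G.~Velegkas. On union-closedness of language generation. arXiv:2506.18642, 2025.

\bibitem[Hanneke et~al.(2026)]{hmvz}
S.~Hanneke, A.~Mehrotra, G.~Velegkas, and M.~Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

\bibitem[Haussler and Welzl(1987)]{hw}
D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.

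\bibitem[Kalavasis et~al.(2025)]{kmv}
A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. In \emph{STOC}, 2025.

\bibitem[Kalavasis et~al.(2026)]{klz}
A.~Kalavasis, S.~Li, and M.~Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.

\bibitem[Kane et~al.(2017)]{klmz}
D.~Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.

\bibitem[Kivinen(1995)]{kiv}
J.~Kivinen. Learning reliably and with one-sided error. \emph{Math. Systems Theory}, 28, 1995.

\bibitem[Kleinberg and Mullainathan(2024)]{km}
J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.

\bibitem[Kleinberg and Wei(2025)]{kw}
J.~Kleinberg and F.~Wei. Density measures for language generation. In \emph{FOCS}, 2025.

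\bibitem[Kleinberg and Wei(2026)]{kw2}
J.~Kleinberg and F.~Wei. Characterizing local breadth in language generation. arXiv:2611.14887, 2026.

\bibitem[Kratsios et~al.(2026)]{kra}
A.~Kratsios, G.~Cousins, H.~S\'aez de Oc\'ariz Borde, B.~J. Kim, and S.~Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.

\bibitem[Li et~al.(2024)]{lrt}
J.~Li, V.~Raman, and A.~Tewari. Generation through the lens of learning theory. arXiv:2410.13714, 2024.

\bibitem[Li et~al.(2026)]{lrt2}
J.~Li, V.~Raman, and A.~Tewari. No-regret language generation. arXiv:2610.23641, 2026.

\bibitem[Matou\v{s}ek(1992)]{mat2}
J.~Matou\v{s}ek. Efficient partition trees. \emph{Discrete Comput. Geom.}, 8, 1992.

\bibitem[Matou\v{s}ek(2002)]{mat}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Mustafa and Ray(2017)]{mr}
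N.~Mustafa and S.~Ray. $\epsilon$-Mnets: Hitting geometric set systems with subsets. \emph{Discrete Comput. Geom.}, 57, 2017.

\bibitem[Natarajan(1987)]{nat}
B.~K. Natarajan. On learning Boolean functions. In \emph{STOC}, 1987.

\bibitem[Ne\v{s}et\v{r}il and R\"odl(1979)]{nr}
J.~Ne\v{s}et\v{r}il and V.~R\"odl. A short proof of the existence of highly chromatic hypergraphs without short cycles. \emph{J. Combin. Theory Ser. B}, 27, 1979.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

\bibitem[Wilkie(1996)]{wil}
A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

\bibitem[Wu et~al.(2025)]{wgs}
C.~Wu, A.~Grama, and W.~Szpankowski. No free lunch: Fundamental limits of learning non-hallucinating generative models. In \emph{ICLR}, 2025.

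\end{thebibliography}

\end{document}
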